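# Strengthened L-shaped Cuts for Stochastic Survivable Network Design: Gains and Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

The two-stage branch&cut algorithm of Ljubić, Mutzel and Zey derives each L-shaped cut from an optimal dual solution at the current master solution. We ask what strengthening such cuts can achieve. We construct three stochastic shortest path instances with $O(d^2)$ nodes and scenarios and with polynomially bounded, scenario-dependent integer costs. On the first, the algorithm needs 4 master iterations with plain cuts, but $2^d+3$ with fully strengthened or Pareto-optimal cuts. On the second, these numbers are exchanged. On the third, every choice of optimal dual solutions leads to $2^d+3$ iterations. If a polynomially large connectivity requirement is allowed, one scenario suffices for an exponential loss: on an $n$-node multigraph, Pareto-optimal cuts can need $2^{\Omega(n)}$ iterations while suitable dominated cuts need $O(n^2)$.

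*Keywords:* stochastic network design, Benders decomposition, Pareto-optimal cuts, lower bounds

## 1. Introduction

**Motivation.** In the two-stage stochastic survivable network design problem (SSNDP), some edges are bought before costs and connectivity requirements are known, and the others afterwards. Ljubić, Mutzel and Zey [10] solve it by decomposition. They accelerate their algorithm with a linear-time procedure that replaces an optimal dual solution of a subproblem by another one giving a stronger cut. In their experiments this reduces the number of master iterations by a factor of about nine, and the Pareto-optimal cuts of Magnanti and Wong [11] reduce it further. They ask for a combinatorial way to generate Pareto-optimal cuts.

We examine how far this line of improvement can lead. Could an ideal strengthening procedure guarantee polynomially many iterations? Is strengthening at least harmless? Both answers are negative.

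**Previous work.** Criteria for selecting Benders cuts are developed in [1, 5, 11]. They measure the quality of a single cut. At the root node, the algorithm of [10] is a form of Kelley's cutting-plane method, for which Dadush et al. [4] note the lack of general quantitative guarantees. An example due to Nemirovski [12, Section 3.3] shows that Kelley's method can be exponential. It uses a nonlinear function and unfavorable choices among optimal master solutions. Klein and Young [9] give lower bounds in an oracle model, and Chandrasekaran et al. [2] design a polynomial cutting-plane method for matchings. Closest in spirit, Shah, Dey and Molinaro [14] show that tightening a relaxation can enlarge a branch&bound tree exponentially; see also [3]. That effect comes from branching decisions, whereas ours occurs at the root.

We borrow several ideas. Forcing an algorithm through the vertices of a cube goes back to Klee and Minty [8], and our counter inequalities resemble those describing lexicographic segments of the cube [6]. Scenarios that rewire a graph through free edges are common in hardness proofs, e.g., [7]. Průša and Werner [13] encode linear equations in combinatorial relaxations.

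**Contribution.** Theorem 1 shows that strengthening can lose an exponential factor, can gain one, and can fail for every choice of optimal duals. The last statement covers every procedure that exchanges one optimal dual solution for another, whatever its running time. In particular, it covers any procedure answering the question of [10] with cuts tight at the master solution. All scenarios ask for one path between the same two nodes, and every master problem has a unique optimum. Theorem 2 obtains the exponential loss with a single scenario and a larger requirement. We know of no earlier example in which Pareto-optimal cuts are exponentially slower than dominated ones.

**Organization of the paper.** Section 2 recalls the algorithm and Section 3 provides two building blocks. Sections 4 and 5 prove the two theorems.

## 2. The decomposition and its cuts

**Definition.** We are given a graph $(V,E)$, first-stage costs $c^0$, and $K$ scenarios with probabilities $p^k$ and costs $c^k$. In our instances each scenario requires $r$ edge-disjoint $s$-$t$ paths, where $r$ is 1 or even. For $x\in[0,1]^E$, the relaxed subproblem has value

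$$Q^k(x)=\min\{c^k(y-x) : x\le y\le \mathbf 1,\ y(\delta(S))\ge r \text{ for all } s\text{-}t \text{ cuts } S\}.$$

This function is non-increasing. The model $(SD_2)$ of [10] expresses it through arc variables $z$ and directed cuts with right-hand side $\Phi=1$ if $r=1$, and $\Phi=r/2$ otherwise. The values agree. For even $r$, take $z_{ij}=y_e/2$. For $r=1$, take $z_{ij}=(y_e+\varphi_{ij})/2$, where $\varphi$ is an antisymmetric unit flow with $|\varphi_{ij}|\le y_e$. In that case every directed cut of the model satisfies

$$z(\delta^-(S))=\tfrac12\big(y(\delta(S))+1\big). \tag{1}$$

The dual in [10] has variables $\alpha_S,\beta_e,\gamma_e,\tau_e\ge0$. For each orientation of $e$, sum $\alpha_S$ over the sets that it enters, and let $\lambda_e$ be the larger sum. The dual constraints are $\lambda_e+\beta_e\le\gamma_e\le c^k_e+\tau_e$. A feasible solution gives the *L-shaped cut*

$$\Theta^k+\pi x\ge\pi_0,\qquad \pi_e=c_e^k-\beta_e,\qquad \pi_0=\Phi\sum_S\alpha_S-\sum_e\tau_e .$$

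We have $\pi_0-\pi x\le Q^k(x)$ on the cube, with equality at $\tilde x$ exactly when the dual solution is optimal for $\tilde x$.

**The algorithm.** A *master iteration* minimizes $c^0x+\sum_kp^k\Theta^k$ over $x\in[0,1]^E$ and $\Theta\ge0$, subject to all cuts collected so far. Initially there are none. Let $(\tilde x,\tilde\Theta)$ be the solution. Each scenario with $Q^k(\tilde x)>\tilde\Theta^k$ contributes the cut of an optimal dual solution, *rounded* by replacing $\pi_e$ with $\min\{\pi_e,\pi_0\}$. Integer optimality cuts and branching are considered only when no such scenario remains [10, Section 4.2].

**Three kinds of cuts.** We call the cut of an optimal dual solution

- *plain* if $\beta_e=0$ whenever $\tilde x_e=0$. This is the typical solver output described in [10].
- *strengthened* if $\beta_e=c^k_e+\tau_e-\lambda_e$ whenever $\tilde x_e=0$. This is the procedure of [10, Section 5] at full strength, that is, with the cost-free variable $\gamma_e$ at its upper bound.
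- *Pareto-optimal* if no other L-shaped cut is at least as strong on the whole cube and stronger somewhere.

A Pareto-optimal cut is strengthened, because otherwise some $\beta_e$ could be raised.

**Lemma 1.** *Consider the cut of a dual solution that is optimal for $\tilde x$.*

*(a) If $\tilde x_e=0$, then $0\le\pi_e\le c^k_e$. Moreover, $\pi_e=c_e^k$ for a plain cut and $\pi_e\le\lambda_e$ for a strengthened cut.*

*(b) Suppose that $Q^k$ equals an affine function $\ell$ near $\tilde x$ in the cube. If $0<\tilde x_e<1$, then $-\pi_e$ is the coefficient of $x_e$ in $\ell$. If $\Theta^k\ge\ell(x)$ is an L-shaped cut, it is the only Pareto-optimal cut at $\tilde x$.*

*Proof.* Raising $x_e$ does not increase $Q^k$, so $\pi_e\ge0$. The rest of (a) follows from the definitions. In (b), the affine function $\ell(x)-\pi_0+\pi x$ vanishes at $\tilde x$ and is non-negative nearby. Hence it is non-negative on the whole cube, which gives both claims. □

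## 3. Two building blocks

### 3.1. Networks with prescribed minimum cuts

A *row system* has rows $\rho=1,\dots,T$ with positive integer demands $\kappa_\rho$, and *items* $f$ with positive integer capacities $u_f$. Item $f$ takes a value $\xi_f\in[0,u_f]$. It has indices $0\le i_1\le i_2\le i_3\le i_4\le T$ and integer thresholds $\theta,\theta'\in[0,u_f]$. Its contribution to row $\rho$ is

$$\min\{\xi_f,\theta\}\ \text{ if } i_1<\rho\le i_2,\qquad \xi_f\ \text{ if } i_2<\rho\le i_3,\qquad \min\{\xi_f,\theta'\}\ \text{ if } i_3<\rho\le i_4,$$

and zero otherwise. Accordingly, the item is *capped*, *full* or *absent* in the row.

The *deficit* of a row is its demand minus all contributions, and $D(\xi)$ is the largest deficit. Choosing one term in each minimum gives an affine *piece* of the row, and the deficit is the maximum of its pieces. If $D(\xi)>0$ is attained by exactly one piece of one row, we call this piece *leading*.

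**Lemma 2.** *Let $R=2(\max_\rho\kappa_\rho+\sum_fu_f)$. There is a two-terminal undirected network, of size linear in the number of rows and items, with one edge of capacity $\xi_f$ per item and fixed integer capacities in $(0,R)$ on all other edges, such that*

$$\max\{0,R-\operatorname{mincut}(\xi)\}=\max\{0,D(\xi)\}.$$

*If a piece $g$ is leading, the minimum cut is unique, and its capacity as a function of $\xi$ is $R-g$.*

*Proof.* Take a path $s_0,\dots,s_T$ with terminals $s_0,s_T$. Give the edge $s_{\rho-1}s_\rho$ capacity $R-\kappa_\rho-\sum_{f\text{ capped in }\rho}u_f\ge R/2$. For each item add an edge $f'f''$ of capacity $\xi_f$ between two new nodes. Join $f'$ to $s_{i_1},s_{i_2}$ with capacities $u_f+\theta,\ u_f$, and join $f''$ to $s_{i_3},s_{i_4}$ with capacities $u_f,\ u_f+\theta'$.

A cut of capacity below $R$ contains exactly one path edge, say $s_{\rho-1}s_\rho$. Given $\rho$, the nodes of different items can be placed independently. A node whose two path neighbors are on the same side strictly prefers that side, since $2u_f>\xi_f$. Thus an absent item costs 0 and a full item costs $\xi_f$. For a capped item one node is forced, and the other chooses between $u_f+\xi_f$ and $u_f$ plus the threshold. The remaining candidate cuts therefore correspond to the pieces $g$ of row $\rho$ and have capacities $R-g$. □

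### 3.2. A binary counter

Fix $d\ge1$ and put $U_j=4d+2j$ for $j=1,\dots,d$. For $w\in\mathbb R^d$ define

$$C_j(w)=2w_j-6\sum_{h<j}\min\{w_h,U_h-w_h\},\qquad Y(w)=2\sum_j8^{-j}w_j,\qquad \|w\|=\sum_j8^{-j}|w_j|.$$

The master problem will maximize $Y$. To keep all numbers small, we use variables $q_1,\dots,q_d$, put $q_{d+1}=0$, and set

$$L_j=8q_j-2w_j-q_{j+1}.$$

If all $L_j$ vanish and $0\le w\le U$, then $q_1=Y(w)$ and $0\le q_j\le 6d$. If all $L_j\le\varepsilon$ with $\varepsilon\ge0$, then $q_1\le Y(w)+\varepsilon/7$.

An affine constraint $g(w)\le0$ has *level* $j$ if it involves only $w_1,\dots,w_j$, the coefficient of $w_j$ is at least 2, and the other coefficients lie in $[-6,6]$. A family of such constraints *pins* a point $0\le w^*\le U$ if $w^*$ satisfies it and, for every $j$ with $w^*_j<U_j$, some constraint of level $j$ is tight at $w^*$.

**Lemma 3.** *Let a family pin $w^*$. If $w\le U$ violates each of its constraints by at most $\varepsilon\ge0$, then*
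$$Y(w)\le Y(w^*)-\tfrac27\|w-w^*\|+\tfrac27\varepsilon .$$

*Proof.* Let $\Delta=w-w^*$. For every $j$ we have $2\max\{\Delta_j,0\}\le6\sum_{h<j}|\Delta_h|+\varepsilon$. Since $\Delta_j=2\max\{\Delta_j,0\}-|\Delta_j|$, we get $\sum_j8^{-j}\Delta_j\le\frac67\|\Delta\|+\frac\varepsilon7-\|\Delta\|$. □

Read $v\in\{0,1\}^d$ as a binary number with most significant digit $v_1$, and put $w(v)=(U_jv_j)_j$. Then $C_j(w(v))=2U_jv_j$. For $v\ne0$, the largest of these values lies in $[8d+4,12d]$ and belongs to the last $j$ with $v_j=1$. Near $w(v)$ this $C_j$ equals

$$g_v(w)=2w_j-6\sum_{h<j,\ v_h=0}w_h-6\sum_{h<j,\ v_h=1}(U_h-w_h).$$

**Lemma 4.** *The constraints $g_{v'}\le0$ with $v'>v$ pin $w(v)$.*

*Proof.* Let $g_{v'}$ have level $j$, and let $h$ be the first position where $v'$ and $v$ differ. Then $v'_h=1$, $v_h=0$ and $h\le j$. If $h=j$, then $g_{v'}(w(v))=0$. Otherwise $g_{v'}(w(v))\le2U_j-6U_h<0$. For each $j$ with $v_j=0$, the first case occurs for $v'=(v_1,\dots,v_{j-1},1,0,\dots,0)$. □

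## 4. The stochastic shortest path problem

One scenario will contain the counter, a switch, and an exit cut that ends the computation. The other scenarios impose linear equations on the first stage. The strength of a single cut sets the switch, and the switch decides whether the counter hides the exit.

### 4.1. The instances

We define three instances $I^-$, $I^+$ and $I^0$.

**Rows.** We use variables $w_j\in[0,U_j]$, $q_j\in[0,6d]$ and $\mu,\nu\in[0,14d]$. The rows have the following deficits:

- the *switch*: $14d-\mu-\nu$;
- the *exit*: the constant $8d$;
- the *counter rows* $j=1,\dots,d$: $C_j(w)-\mu$ in $I^-$ and $I^0$, and $C_j(w)-\nu$ in $I^+$.

With suitable demands, they arise from the following items. Two items of values $1+\mu$ and $1+\nu$ are full in the switch. One item of value $1+\mu$ (in $I^+$, $1+\nu$) is full in all counter rows. Two items of value $1+U_j-w_j$ are full in counter row $j$. Six items of value $1+w_h$ and six of value $1+U_h-w_h$ are capped at $1+U_h/2$ in the counter rows after $h$. The capacity of an item is its largest value. Let $N$ be the network of Lemma 2. It has $O(d)$ edges, and $R=O(d^2)$.

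**Targets and equations.** We form a set $M$ of edges. Each has a *target*, which is the intended value of $Rx_e$. The set consists of

- the edges of $N$, with their capacities as targets;
- four *gates* with target $R/2$;
- for each variable $\psi$ with range $[0,u]$, two *base edges* $e_\psi,\bar e_\psi$ with targets $\psi$ and $u-\psi$;
- for each $j$, eight edges with target $q_j$ and two with target $U_j-w_j$;
- *unit edges* $h_0,\dots,h_R$ with target 1.

In each of the following sets, the targets add up to an integer constant $m\in[1,R]$:

- each pair of base edges;
- each non-unit edge with constant target, on its own;
- each non-base edge with non-constant target, together with the base edge in which its variable has the opposite sign;
- for each $j$, the ten edges listed for $j$, together with $\bar e_{q_{j+1}}$ if $j<d$. Here the sum is constant when $L_j=0$, so this set encodes that equation.

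Add $h_1,\dots,h_{R-m}$ to each set. Let $\mathcal F$ consist of the resulting sets and all $R$-element sets of unit edges. Then $x(F)=1$ for all $F\in\mathcal F$ exactly when $Rx$ equals the targets for some values of the variables with all $L_j=0$.

**Graph and scenarios.** Make the edges of $M$ node-disjoint, add nodes $s,t$, and take the complete graph. Edges outside $M\cup\{st\}$ are *wires*. There are $K=|\mathcal F|+1$ equally likely scenarios, each requiring one $s$-$t$ path. Each scenario partitions the nodes into classes. Edges inside a class cost 0 and the others cost $W$, with two exceptions stated below.

In *scenario $F$*, one class contains $t$ and one end of each edge of $F$. The other class contains all remaining nodes.

In the *main scenario*, each node of $N$ has a class, containing the corresponding ends of the edges of $N$. The class of $s_T$ also contains $t$, and that of $s_0$ contains one end of each gate. All remaining nodes form the class of $s$. As the first exception, edges leaving this class cost $2W$. As the second, in $I^-$ and $I^+$ the base edge $e_\mu$ costs $W$, although it lies inside this class.

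**First-stage costs.** Let $\Lambda=33|M|R^2$. An edge of $M$ costs $\Lambda$ times the number of sets in $\mathcal F$ containing it. We add $R$, $3R$ and $2R$ to the costs of $\bar e_{q_1}$, $e_\mu$ and $e_\nu$, respectively. The edge $st$ costs $B=\Lambda|\mathcal F|+80d$, and wires cost $B+1$. Finally, $W=K\max_ec_e^0$.

The convention $\sum_kp^kc^k\ge c^0$ of [10] can be met by including one more scenario with no requirement and all costs $W$. It never produces a cut.

### 4.2. The subproblems

The first master solution is $\tilde x=0$. In scenario $F$, the recourse value is $W$ and drops to zero when any edge of $F$ is bought. The other edges of $M$ are free. By Lemma 1(a), the cut reads $\Theta^F+Wx(F)\ge W$ on $M$, for every optimal dual solution.

In the main scenario, the value is $2W$ and drops to at most $W$ when a gate is bought. Its cut, the *initial cut*, therefore has $\pi_0=2W$, $\pi\ge0$ and $\pi_e\ge W$ on the gates. It is satisfied whenever the gates meet their targets.

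Call $\tilde x$ *exact* if it vanishes outside $M$ and $R\tilde x$ equals the targets, for values of the variables in their ranges with all $L_j=0$. All entries of an exact point are below 1, and no scenario $F$ produces a cut there.

**Lemma 5.** *Let $\tilde x$ be exact with leading piece $g$, and let $J\subseteq M$ be the edge set of the minimum cut of $N$. On $M$, every optimal dual solution of the main scenario gives the cut*

$$\Theta+Wx(J)+\pi_{e_\mu}x_{e_\mu}\ge W .$$

*We have $\pi_{e_\mu}=0$ if the instance is $I^0$, if $\mu>0$, or if the cut is strengthened. For a plain cut in $I^\pm$ with $\mu=0$, we have $\pi_{e_\mu}=W$.*

*Proof.* Let $S$ be the union of the class of $s$ and the classes on the source side of the minimum cut. We claim that $Q(x)=W(1-x(\delta(S)))$ near $\tilde x$. This is a lower bound, since all edges of $\delta(S)$ cost at least $W$.

To attain it, buy all free edges, and buy the amount $1-x(\delta(S))$ of a wire between the classes of $s_0$ and $s_T$. A cut that splits a class contains a free edge. A cut that separates the classes of $s$ and $s_0$ contains the gates, of total value close to 2. Any other $s$-$t$ cut contains the chosen wire. Near $\tilde x$ its $x$-capacity is at least $x(\delta(S))$, because the minimum cut of $N$ is unique. This proves the claim.

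Lemma 1(b) now determines the coefficients of all edges with $\tilde x_e>0$, and tightness gives $\pi_0=W$. These edges include the gates and all edges of $N$. The other edges of $M$, except possibly $e_\mu$, are free, so their coefficients vanish by Lemma 1(a).

A cut separating the ends of $e_\mu$ contains at least two free edges. By (1) it is slack in the optimal solution just described. Complementary slackness gives $\lambda_{e_\mu}=0$, and Lemma 1(a) yields the remaining claims. □

At exact points with $\Theta=0$, this cut says $g\le0$ if $\pi_{e_\mu}=0$, and $g\le\mu$ if $\pi_{e_\mu}=W$. The switch thus has a *strong* cut $\mu+\nu\ge14d$ and a *weak* cut $2\mu+\nu\ge14d$. We call $\mu$ the *idle* variable of the strong cut, and $\nu$ the idle variable of the weak cut.

### 4.3. The master problem

**Lemma 6.** *Suppose that the master problem contains the cuts of the first iteration and further cuts from Lemma 5. In each of the following cases its optimum is unique.*

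*(a) With no further cuts, it is the exact point with $w=U$ and $\mu=\nu=0$.*

*(b) Let the further cuts be one switch cut with idle variable $\iota$, and $g_{v'}(w)\le\iota$ for all $v'>v$. Then it is the exact point with $w=w(v)$, where $(\mu,\nu)=(0,14d)$ for the strong cut and $(7d,0)$ for the weak cut.*

*(c) If the exit cut "$8d\le0$" is present, it consists of the edge $st$ alone.*

*Proof.* Buying $st$ makes all recourse values zero. Hence every rounded cut has $0\le\pi_e\le\pi_0=\pi_{st}$ and $\pi_0\ge W$. Suppose that $\eta=\sum_k\Theta^k/W+x(\text{wires})$ is positive. Set these variables to zero and raise $x_{st}$ by $\eta$, stopping at 1. This preserves feasibility and lowers the cost, so $\eta=0$ at every optimum.

Drop the initial cut and the upper bounds on $M$; the claimed optima satisfy them. Let (P) be the remaining covering problem on $M$ with $x_{st}=0$, and let $P$ be its value. By scaling, the best cost for a given $x_{st}$ is $(1-x_{st})P+x_{st}B$. It therefore suffices to solve (P) and compare $P$ with $B$.

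Let $x$ be feasible for (P), and put $\sigma=\sum_{F\in\mathcal F}(x(F)-1)$. If $\sigma_i$ is the slack of the set of all unit edges but $h_i$, then $Rx_{h_i}=1+\sum_l\sigma_l-R\sigma_i$. So $|Rx_{h_i}-1|\le R\sigma$, and $Rx$ satisfies each target equation up to $R^2\sigma$.

Define $w_j,q_j$ from the edges $\bar e_{w_j},\bar e_{q_j}$, and $\mu,\nu$ from $e_\mu,e_\nu$. Then $w\le U$ and $\mu,\nu\ge0$, and each $Rx_e$ is within $2R^2\sigma$ of its target. Thus the variables satisfy the equations $L_j=0$ and all further cuts up to $\varepsilon=3|M|R^2\sigma$. The cost of $x$ is

$$\Lambda|\mathcal F|+11\varepsilon+(6d-q_1)+3\mu+2\nu, \tag{2}$$

and all five terms are non-negative. In case (c) we have $\varepsilon\ge8d$, so $P>B$.

In case (b), write $3\mu+2\nu$ as $2(\mu+\nu)+\mu$ for the strong cut, and as $\frac32(2\mu+\nu)+\frac12\nu$ for the weak cut. It exceeds its claimed value by at least $\iota/2-2\varepsilon$. Lemmas 3 and 4 give

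$$q_1\le Y(w(v))-\tfrac27\|w-w(v)\|+\tfrac27(\varepsilon+\iota)+\tfrac17\varepsilon .$$

So (2) exceeds the cost of the claimed point, which is feasible, by at least

$$8\varepsilon+\tfrac27\|w-w(v)\|+\tfrac3{14}\iota .$$

At an optimum all three terms vanish, and the cost then determines the other switch variable. Case (a) follows in the same way, since the empty family pins $U$. In both cases $P\le\Lambda|\mathcal F|+34d<B$. □

**Theorem 1.** *The stochastic shortest path instances $I^-,I^+,I^0$ have $O(d^2)$ nodes and scenarios, and integer costs polynomial in $d$. In each case below, the algorithm of Section 2 solves the instance at the root node in exactly the stated number of master iterations.*

| | plain cuts | strengthened or Pareto-optimal cuts |
|---|---|---|
| $I^-$ | $4$ | $2^d+3$ |
| $I^+$ | $2^d+3$ | $4$ |

*On $I^0$ it takes $2^d+3$ iterations for every choice of optimal dual solutions.*

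*Proof.* The size bounds follow from $R=O(d^2)$. We apply Lemmas 5 and 6 in turn. In iteration 2 we have $w=U$ and $\mu=\nu=0$, so the switch leads with deficit $14d$. Its cut is weak for plain cuts in $I^\pm$, and strong in all other cases.

Consider $I^-$ with the weak cut, or $I^+$ with the strong cut. In iteration 3 the variable subtracted in the counter rows is at least $7d$. These rows have deficit at most $5d$, and the switch has deficit at most $7d$. So the exit leads, and iteration 4 returns the edge $st$.

In the other cases the subtracted variable is the idle one, and it stays zero. At $w(v)$ with $v\ne0$, a counter row has deficit at least $8d+4$ and leads. The cut $g_v\le\iota$ is added, and the next solution has $w=w(v-1)$. Thus iterations $3,\dots,2^d+2$ visit all values of $v$. At $v=0$ the exit leads, and the next iteration returns $st$.

This last solution is binary and needs no recourse, so the algorithm stops. □

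## 5. A single scenario

With one scenario, the equations must be learned from the same network that contains the counter. The rows that teach them must then stay less violated than the counter rows.

### 5.1. The instance

**Blocks.** For each of the $2d$ variables $w_j,q_j$, take a block of 20 items. Their capacity is $2U_j$ for $w_j$ and $12d$ for $q_j$. Number the items $1,\dots,40d$ block by block, and put $\zeta_i=\xi_i-u_i/2$, so that $|\zeta_i|\le6d$.

Item $i$ is *negative* if $i\equiv0,1\pmod4$, and *positive* otherwise. For even $i$, items $i-1$ and $i$ form a *pair*. The variable of a block is defined as $-\zeta_i$ for its last item $i$. A point is *tied* if $\zeta_i$ equals this variable on positive items and its negative on negative items. Equivalently, all the forms

$$a_i=-(\zeta_1+\dots+\zeta_i)\quad(i\text{ even}),\qquad b_i=a_i+\zeta_i-\zeta_{i+1}\quad(i\text{ even},\ 20\nmid i)$$

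vanish.

**Rows.** For even $i$ in increasing order, we first list rows $A_i$ and $B_i$ with deficits

$$a_i+\max\{\zeta_i,0\}\qquad\text{and}\qquad b_i+\max\{-\zeta_i,0\}.$$

If $20\mid i$, we list only $A_i$, with deficit $a_i$. Otherwise item $i$ is capped at $u_i/2$ in both rows. All other items occurring in these rows are full, and all $40d$ items are full in $A_{40d}$.

Next come rows whose deficits at tied points are $L_1,\dots,L_d,C_1,\dots,C_d$. Choose the demands so that a full item adds $-\zeta_i$ to the deficit. A pair with both items full then adds zero at tied points.

- For a linear term $\pm m\psi$ of a row, reserve $m$ pairs of the block of $\psi$. Keep them full up to the preceding row. In the row itself keep only their negative items (for $+$) or their positive items (for $-$). Afterwards they are absent.
- For $h<d$, reserve six pairs of $w_h$ and keep them full through $C_h$. In $C_{h+1},\dots,C_d$, cap their positive items at $3U_h/2$ and their negative items at $U_h/2$. At tied points, each such pair contributes $3U_h/2+\min\{w_h,U_h-w_h\}$. The constant is added to the demand.

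At most ten pairs per block are needed. Unreserved pairs are absent after $A_{40d}$. A last row $Z$ has its own item, of capacity $7d$, and deficit $7d-\xi_Z$.

So far, all deficits are at most $H=240d^2$ in absolute value. The first $39d$ rows are those of types $A$, $B$ and $L$. Give each such row $\rho$ its own *starter* item of capacity $3H(39d+1-\rho)$, and raise the demand by this amount. This adds the unused capacity $\omega_\rho\ge0$ of the starter to the deficit.

**Costs.** Let $c'$ assign 1 to each starter. To each block item it assigns twice the number of $L$-rows containing it, plus 1 for the last item of $q_1$. Put $\Lambda=1+c'u$, which exceeds $761d$. Obtain $c$ by adding to $c'_i$ the amount $\Lambda$ for each form $a$ or $b$ containing $\zeta_i$. The item of $Z$ costs $\Gamma$, the total cost of all other items at capacity.

Let $\ell_j$ be the deficit of row $L_j$ without its starter, and put $\sigma=-\sum a_i-\sum b_i$. Then

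$$c\xi=\text{const}+\Lambda\sigma-2\sum_j\ell_j-\sum_\rho\omega_\rho-q_1+\Gamma\xi_Z. \tag{3}$$

**Graph.** Take the network of Lemma 2 with requirement $r=R$ between its terminals, and let $W=1+\sum_fc_f$. Replace each fixed capacity by that many parallel edges, free in both stages. Replace item $f$ by $u_f$ parallel edges with first-stage cost $c_f$ and second-stage cost $W$. The sum of their variables is $\xi_f$. Add a set $E'$ of $R$ edges between the terminals, of cost $W$ in both stages.

### 5.2. The iterations

Missing capacity costs $W$ per unit and can always be bought on $E'$. Hence

$$Q(x)=W\max\{0,D(\xi)-x(E')\}.$$

Suppose that $\tilde x(E')=0$ and $g$ is leading. Put $\alpha=W$ on both shores of the minimum cut, $\tau_e=\max\{0,\lambda_e-c^1_e\}$, $\gamma_e=c_e^1+\tau_e$ and $\beta_e=\gamma_e-\lambda_e$. This gives the cut $\Theta\ge W(g(\xi)-x(E'))$. By Lemma 1(b) it is the only Pareto-optimal cut. Rounding leaves it unchanged, since $\pi_0$ is a positive multiple of $W$.

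Every master optimum has $\eta=\Theta/W+x(E')=0$. Otherwise, set $\eta$ to zero and raise each item by the old $\eta$, stopping at its capacity. This is cheaper. It is also feasible, because each collected piece either decreases by at least $\eta$ or has all its items at capacity. In the latter case we use $D(u)\le0$, which holds since $D$ is non-increasing and vanishes at the tied point with $w=q=0$ and all other items at capacity. So the master problem minimizes $c\xi$ subject to the collected constraints $g(\xi)\le0$.

**Lemma 7.** *With Pareto-optimal cuts, iteration $\rho\le39d$ adds the constraint $a_i+\omega_\rho\le0$, $b_i+\omega_\rho\le0$ or $\ell_j+\omega_\rho\le0$ that belongs to row $\rho$.*

*Proof.* We use induction. Items that occur in no collected constraint are zero, including the starters of row $\rho$ and all later rows. So row $\rho$ has deficit at least $2H$, and it exceeds every later row by at least $H$. An earlier row exceeds its collected piece by at most $6d$, so its deficit is at most $6d$. It remains to identify the largest piece when row $\rho$ has a capped item $i$.

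For $A_i$, item $i$ is in no collected constraint. Hence $\zeta_i<0$, as required.

For $B_i$ we need $\zeta_i>0$. Define $\xi^\circ$ by making all collected forms vanish with $\zeta_i=u_i/2$, filling the earlier starters, and setting all items outside the collected constraints to zero. This point is feasible. The negative of each collected form is non-negative at every feasible point. We have $-b_i=-a_i-\zeta_i+\zeta_{i+1}$, and the negative of each later form is $-a_i$ plus a sum of terms $\zeta_l$ with $l>i$. Therefore every feasible $\xi$ satisfies

$$\sigma(\xi)-\sigma(\xi^\circ)\ge u_i/2-\zeta_i .$$

If $\zeta_i\le0$, then $c\xi-c\xi^\circ\ge\Lambda-c'u>0$, so $\xi$ is not optimal. □

**Lemma 8.** *Suppose that the master problem consists of the constraints of Lemma 7 and further constraints $g\le0$ on block items, with coefficients in $\{0,-1\}$, whose restrictions to tied points pin $w^*$. Then the unique optimal $\xi$ is tied, with $w=w^*$, all $L_j=0$, all $\omega_\rho=0$ and $\xi_Z=0$. Adding the constraint of row $Z$ only changes $\xi_Z$ to $7d$.*

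*Proof.* The variable $\xi_Z$ is independent of the others, so we ignore it. At a feasible point, $\sigma$ is a sum of non-negative terms. With $a_0=0$, we have $\zeta_{i-1}+\zeta_i=a_{i-2}-a_i$ and $\zeta_{i+1}-\zeta_i=a_i-b_i$. Both are at most $\sigma$ in absolute value. Hence every $\zeta_i$ is within $19\sigma$ of its tied value.

The variables thus satisfy $L_j\le0$ and the pinning constraints up to $\varepsilon=760d\sigma$. Also $w\le U$ and $\sum\omega_\rho\le\sigma-\sum\ell_j$. By (3) and Lemma 3, the cost exceeds that of the claimed point by at least

$$(\Lambda-1)\sigma-\tfrac37\varepsilon+\sum_j(-\ell_j)+\tfrac27\|w-w^*\| .$$

Since $\ell_j\le0$, this is positive unless $\sigma=0$, all $\ell_j=0$ and $w=w^*$. These conditions also force $\omega=0$. □

**Theorem 2.** *For every $d\ge1$ there is an SSNDP instance on a multigraph with $O(d)$ nodes, with one scenario and one terminal pair, whose number of edges, requirement and integer costs are polynomial in $d$, such that the following holds.*

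*(a) With Pareto-optimal cuts, the root relaxation is solved in exactly $2^d+39d+1$ master iterations. Its value is the integer optimum. Before the last iteration, the master bound is at most a fraction $1/(7d)$ of this value.*

*(b) If, in suitable iterations, $\beta_e$ is instead left at zero on some edges with $\tilde x_e=0$, then $d(d+1)/2+39d+2$ iterations suffice.*

*Proof.* At the optima of Lemma 8, rows of types $A$, $B$ and $L$ have deficit at most $6d$, and zero if $w=0$.

(a) After the $39d$ iterations of Lemma 7, we have $w=U$. At $w(v)$ with $v\neq0$, the piece restricting to $g_v$ leads. By Lemmas 4 and 8, all $2^d$ points $w(v)$ are visited in decreasing order. At $w=0$, row $Z$ leads. The next solution has integral $\xi$ and $D(\xi)=0$, so its cost is the integer optimum. This cost is at least $7d\Gamma$, while all earlier solutions cost at most $\Gamma$.

(b) Keep the first $39d$ iterations. For $1\le k<j\le d+1$, define $w^{k,j}$ by $w_h=0$ for $h<k$, $w_j=U_j/2$ if $j\le d$, and $w_h=U_h$ otherwise. We start at $w^{1,d+1}=U$.

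At $w^{k,j}$ with $j\le d$, we have $C_j=U_j\le6d$ and $C_h=2U_h-3U_j<0$ for $h>j$. So in all cases the leading piece $g$ belongs to $C_i$ with $i=j-1$.

If $i=k$, add the Pareto-optimal cut. We claim that the next point is $w^{k+1,d+1}$, read as 0 when $k=d$.

If $i>k$, consider the two negative items of $w_i$ reserved for $L_i$. They have value zero and are absent from $C_i$. Setting $\beta_e=0$ on their edges keeps the dual solution optimal and subtracts both items from $g$. The arguments on rounding and on $\eta$ still apply. At tied points the constraint becomes $g-2(U_i-w_i)\le0$, which has level $i$. We claim that the next point is $w^{k,i}$.

By Lemma 8, it suffices to show that the claimed point is pinned. The Pareto-optimal counter cuts collected so far read $2w_h\le6\sum_{l<h}w_l$. There is one for each zero coordinate, and all are tight. A weakened cut that has just been added is tight at $w_i=U_i/2$. Consider an older weakened cut of level $l$. Some coordinate $h<l$ was equal to $U_h$ when it was generated and is now at most $U_h/2$. Its left-hand side is therefore at most $2U_l-3U_h<0$. This proves both claims.

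Each value of $k$ takes $d-k+1$ iterations. Two more iterations finish as in (a). □

To obtain a simple graph, subdivide every edge and make one half free. This leaves $Q$ and the cuts used above unchanged. So Theorem 2 also holds for simple graphs with polynomially many nodes.

## 6. Discussion, conclusions, and future work

Strengthening can save an exponential number of master iterations, and it can also cause them. On $I^0$, no choice among optimal dual solutions makes any difference. Yet the cuts of the scenarios $F$ and the exit cut already prove optimality, and the exit cut is violated in every iteration except the last. The algorithm misses it only because, until the counter has finished, it never comes from an optimal dual solution.

A polynomial bound on the iterations at the root therefore needs a change other than strengthening. Candidates are separating at a different point or using cuts that need not be tight at the master solution, as in [1, 5]. Our results do not cover these variants, and they do not decide whether Pareto-optimal cuts can be computed combinatorially. They also do not contradict the speedups measured in [10], whose second-stage costs are nearly proportional to the first-stage costs. Whether exponential losses occur for such costs with requirements at most two remains open.
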